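\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\SECE}{\mathrm{LS}\text{-}\mathrm{ECE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ep}{\varepsilon}
\newcommand{\push}{g_{\theta*}}

\title{How Flawed Can ECE Be? \\ A Characterization of Calibration Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
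The expected calibration error (ECE) is a lower semicontinuous but discontinuous function of the predictor. In practice one varies only a temperature or a vector of weights, and one may hope that along such families the discontinuities are rare. We ask: which functions of the parameters can ECE be? For temperature scaling with at least three classes, and for linear classifiers with normalized weights, we prove that \emph{every} lower semicontinuous function between two necessary bounds occurs, exactly, after an arbitrarily small change of the logits or features. For analytic neural networks we show that ECE can be discontinuous at almost every weight vector. We then prove that no algorithm can consistently select a temperature with near-minimal ECE, whereas a logit-smoothed predictor competes with the best temperature at rate $n^{-1/3}$. The main tool is a version for probability measures of the Venetian blind construction from geometric measure theory.
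\end{abstract}

\section{Introduction}
A classifier is calibrated if, among the inputs on which it reports confidence $p$, it is correct a fraction $p$ of the time. The standard measure of deviation from this property is the expected calibration error (ECE). It is used both to evaluate models \citep{guo} and to choose among them, for instance when a temperature is tuned on validation ECE \citep{mukhoti}.

It has long been known that ECE is discontinuous \citep{kakade,blasiok}. \citet{source} determined where. They showed that ECE is lower semicontinuous on $L^p$, and continuous at a predictor $g$ precisely when it equals $\|g^*-g\|_1$, where $g^*$ is the Bayes predictor. For finitely supported data they showed that the discontinuities form a null set. The expectation that discontinuities are rare in general led them to the logit-smoothed ECE (LS-ECE).

Their characterization allows every small measurable change of the predictor, and on infinite spaces its proof uses Borel isomorphisms that no architecture would produce. A practitioner instead holds the data and architecture fixed and moves finitely many parameters $\theta$. The relevant object is the \emph{landscape} $\theta\mapsto\ECE(g_\theta)$, which could be far more regular than the $L^p$ theory suggests. This leaves three questions:
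\begin{itemize}
\item Which functions are ECE landscapes?
\item Are the discontinuities rare in parameter space?
\item Can parameters with near-minimal ECE be found from samples?
\end{itemize}

\subsection{Summary of Main Contributions}
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, is a converse to lower semicontinuity. Consider temperature scaling with at least three classes, or a compact family of linear classifiers with non-parallel weights, applied to logits or features that have a density. Let $F$ be any lower semicontinuous function lying above the landscape and uniformly below $\|g^*-g_\theta\|_1$. After one arbitrarily small change of the logits or features, the landscape equals $F$ at \emph{every} parameter. Neither bound can be relaxed by a positive constant. The construction is developed in Section~\ref{sec:switch}.
\item In Section~\ref{sec:nets} we treat the full weight space of analytic networks. Up to symmetries of the network, the possible sets of discontinuities are exactly the meager $F_\sigma$ sets. Discontinuities are therefore rare in the sense of Baire category and in no stronger sense, and they can have full Lebesgue measure. Section~\ref{sec:stable} gives a positive counterpart: models that can be edited locally have an ECE that is stable on average, for all labels.
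\item In Section~\ref{sec:select} we show that every rule for choosing a temperature fails on some distribution. A perfectly calibrated temperature exists, yet the chosen one has ECE at least $1/3$, almost surely and at every sample size. Logit smoothing removes this obstruction.
\end{enumerate}
These are worst-case results, and the constructions use arbitrarily fine scales. We do not claim that benchmark datasets behave this way. The results show that smoothness and low dimension of the parametrization do not make ECE regular, and that agreement between binned and smoothed ECE cannot certify that it is.

\subsection{Related Work}
\textbf{Limitations of ECE.} ECE cannot be estimated or tested uniformly over distributions \citep{lee,rossellini}, and injective recalibration maps admit no distribution-free calibration guarantee \citep{gupta}. These results do not describe how ECE varies over a family. Theorem~\ref{thm:select} differs from them in that the distribution is fixed as $n$ grows and the family contains a calibrated member.

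\textbf{Smoothing.} Adding noise to predictions makes calibration error continuous and estimable \citep{source,smece,ciosek} and gives guarantees for decision making \citep{hartline,gopalan}. Proposition~\ref{prop:smooth} is a routine use of these ideas, included for contrast with Theorem~\ref{thm:select}.

\textbf{Prescribed projections.} Our method comes from geometric measure theory. \citet{falconer} used iterated Venetian blinds to build sets with prescribed projections in almost every direction, and \citet{chang,chang2} obtained nonlinear versions. The closest analogue of Theorem~\ref{thm:main} is due to \citet{talagrand}, who prescribed the length of the projections of a planar compact set as an upper semicontinuous function of the direction. \citet{rapaport} constructed a self-similar measure with singular projections in a residual set of directions. The theorems on sets control which points a projection covers, whereas ECE depends on cancellation between two projected measures. We therefore need to preserve projections in total variation, uniformly in the parameter. We use the covering theorem of \citet{davies} as a black box.

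\section{Background}
\textbf{Notation.} We write $\|\nu\|$ for the total variation norm of a signed measure, $f_*\nu$ for its pushforward, $\Leb$ for Lebesgue measure, $\Sph$ for the unit sphere of $\R^d$, and $\rho$ for the sigmoid. The law of $z+se$, with $s$ uniform on $[-1,1]$, is denoted $U(z,e)$. For real random variables $R$ and $P$, let $\nu[R;P]$ be the signed measure $A\mapsto\E[R\,1_{P\in A}]$. It is linear in $R$, and $\|\nu[R;P]\|=\E|\E[R\mid P]|\le\E|R|$.

Let $(X,Y)\sim\pi$, with $X$ in a Polish space $\Omega$ and $Y\in\{0,1\}$, and let $g^*(x)=\E[Y\mid X=x]$. For a predictor $g:\Omega\to[0,1]$,
\begin{equation}\label{eq:ece}
\ECE_\pi(g)=\E\big|\E[Y\mid g(X)]-g(X)\big|=\big\|\nu[g^*(X)-g(X);g(X)]\big\|=\sup_{f}\E\big[(Y-g(X))f(g(X))\big],
\end{equation}
where $f$ ranges over continuous functions with $|f|\le1$. Top-class ECE is the case in which $g$ is the confidence and $Y$ indicates a correct prediction. For a logit function $h$ and independent noise $\xi$, $\SECE_{\pi,\xi}(h)$ is the ECE of the randomized prediction $\rho(h(X)+\xi)$.

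We split a model into a frozen part and a tunable part. Let $O\subset\R^d$ be open, $d\ge2$, and let $\Theta$ be a compact metric space. A family of \emph{heads} consists of maps $g_\theta:O\to[0,1]$ such that $g_\theta(z)$ and its gradient $\nabla g_\theta(z)$ in $z$ are continuous on $\Theta\times O$, and each $\nabla g_\theta$ is nonzero almost everywhere. We put $n_\theta=\nabla g_\theta/|\nabla g_\theta|$. A \emph{backbone} is a measurable map $\phi:\Omega\to O$, and it is \emph{regular} if $\phi(X)$ has a density. The landscape and its upper bound are
\[
\cE_\phi(\theta)=\ECE_\pi(g_\theta\circ\phi)\ \le\ \cM_\phi(\theta)=\E\big|g^*(X)-g_\theta(\phi(X))\big|.
\]
We compare backbones by $d_\infty(\phi,\phi')=\sup_x\varrho(\phi(x),\phi'(x))$, where
\[
\varrho(z,z')=|z-z'|+\big|\mathrm{dist}(z,O^c)^{-1}-\mathrm{dist}(z',O^c)^{-1}\big|+1\{z,z'\text{ lie in different components of }O\}.
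\]
This is a complete metric on $O$ with the usual topology. It is Euclidean when $O=\R^d$.

Perturbations of the data are a special case. Given a labeled input $(Z,Y)$, take $X=(Z,Y)$ and $\phi(X)=Z$. Then $g^*(X)=Y$, and $(\phi'(X),Y)$ is a new data distribution in which each input has moved by at most $d_\infty(\phi,\phi')$.

\section{Hiding and Revealing Miscalibration}\label{sec:switch}
The mechanism is easiest to see for linear heads in the plane. Place the two classes on alternating, closely spaced parallel segments. A head whose level sets are parallel to the segments separates the classes, so no errors cancel and its ECE equals $\cM$. Heads that cross the segments mix the classes, and their errors cancel as before. This affects only a narrow range of directions, and dividing the data among many such arrangements would dilute the effect. We must make \emph{the same mass} separate for one prescribed set of parameters and mix for another.

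\subsection{Continuity and Limits}
We first record the continuity properties that we need. Part (c) is classical; see \citet{abp}.

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item[(a)] As functions of $(\phi,\theta)$, $\cE_\phi(\theta)$ is lower semicontinuous and $\cM_\phi(\theta)$ is continuous.
\item[(b)] Fix $e$. On the open set of $(\theta,z)$ for which $z+[-1,1]e$ lies in $O$ and $\nabla g_\theta\cdot e$ has no zero on it, $\push U(z,e)$ has a density and is continuous in total variation.
\item[(c)] If a finite measure $\mu$ on $O$ has a density, then $\push\mu$ has a density and is continuous in $\theta$ in total variation. Consequently $\cE_\phi$ is continuous when $\phi$ is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from dominated convergence and the last expression in \eqref{eq:ece}. For (b), the density at $t$ is $1/(2|\nabla g_\theta\cdot e|)$, evaluated at the unique preimage of $t$ on the segment. Along a convergent sequence $(\theta_n,z_n)$ these densities converge except at two points, so Scheff\'e's lemma applies.

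For (c), fix $\theta_0$. The measure $\mu$ is a norm limit of linear combinations of uniform measures on closed cubes, on each of which some partial derivative of $g_{\theta_0}$ has no zero. Each such measure is a mixture of segments to which (b) applies near $\theta_0$. Pushforward is a contraction, so the claim holds at $\theta_0$. Finally, $\cE_\phi(\theta)$ is the norm of $\push\mu_1(dt)-t\,\push\mu(dt)$, where $\mu$ is the law of $\phi(X)$ and $\mu_1=\Prob(\phi(X)\in\cdot\,,Y=1)$.
\end{proof}

By (a), (c) and compactness of $\Theta$, for regular $\phi$ and $\kappa>0$, every $\psi$ sufficiently close to $\phi$ satisfies
\begin{equation}\label{eq:robust}
\cE_\psi\ge\cE_\phi-\kappa\quad\text{and}\quad|\cM_\psi-\cM_\phi|\le\kappa\quad\text{on all of }\Theta.
\end{equation}
This lets us pass to limits even though ECE is discontinuous.

\begin{lemma}\label{lem:limit}
Let $\ep>0$. Suppose regular backbones $\phi_0,\phi_1,\dots$ are chosen successively with $d_\infty(\phi_n,\phi_{n+1})\le\delta_n$, where $\delta_n>0$ is sufficiently small in terms of $\ep,\phi_0,\dots,\phi_n$. Then $|\cM_{\phi_n}-\cM_{\phi_0}|\le\ep$ at every stage, the $\phi_n$ converge to a backbone $\phi_\infty$ with $d_\infty(\phi_0,\phi_\infty)\le\ep$, and $\cE_{\phi_n}\to\cE_{\phi_\infty}$ pointwise.
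\end{lemma}
\begin{proof}
Let $r_n\in(0,\ep]$ be a radius within which \eqref{eq:robust} holds for $\phi_n$ with $\kappa=2^{-n}\ep$, and set $\delta_n=2^{-n-1}\min_{i\le n}r_i$. The sequence is Cauchy, and $d_\infty(\phi_i,\phi_n)\le r_i$ for $i\le n\le\infty$. Thus \eqref{eq:robust} gives the bound on $\cM$ and $\cE_{\phi_\infty}\ge\limsup\cE_{\phi_n}$. Lower semicontinuity gives $\cE_{\phi_\infty}\le\liminf\cE_{\phi_n}$.
\end{proof}

\subsection{Venetian Blinds for Measures}
A \emph{pattern} $\Gamma$ is a nonempty finite union of closed segments in the unit ball of $\R^d$. A vector $v$ \emph{meets} $\Gamma$ if $v\cdot e=0$ for some $e\in\Gamma$, and \emph{avoids} $\Gamma$ otherwise. The next lemma is the core of the construction.

\begin{lemma}\label{lem:blind}
Let $B$ be an open ball with $\bar B\subset O$, let $\mu$ be a probability measure on $B$ with a density, and let $\Gamma$ be a pattern. Let $K,H\subset\Theta$, with $H$ compact. Suppose that for all $z\in\bar B$, the vector $\nabla g_\theta(z)$ meets $\Gamma$ if $\theta\in K$ and avoids $\Gamma$ if $\theta\in H$. Then for all $\ep,\eta>0$ there is a probability measure $\mu'$, with a density and with compact support in $B$, such that
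\begin{equation}\label{eq:blind}
\|\push\mu'-\push\mu\|\le\ep\quad(\theta\in H),\qquad\Leb\big(g_\theta(\supp\,\mu')\big)\le\eta\quad(\theta\in K).
\end{equation}
\end{lemma}
\begin{proof}
Choose $0<c\le1\le G$ with $|\nabla g_\theta|\le G$ on $\Theta\times\bar B$ and $|\nabla g_\theta(z)\cdot e|\ge c$ on $H\times\bar B\times\Gamma$. Fix $e_0\in\Gamma$.

\emph{Step 1: reduction to a segment.} We can approximate $\mu$ in norm by $\int U(z,\ell_0e_0)\,d\mu_0(z)$, where $\mu_0$ has a density and compact support in $B$, and $\ell_0$ is small. By Lemma~\ref{lem:cont}(b) and uniform continuity, we can replace the integral by a finite mixture while changing its pushforwards arbitrarily little, uniformly on $H$. After dividing $\eta$ by the number of terms, it suffices to prove \eqref{eq:blind} with $\mu$ replaced by a single measure $\upsilon=U(z_0,\ell_0e_0)$ supported in $B$.

\emph{Step 2: the blind.} Let $\tau>0$, to be fixed later. Traversing the segments of $\Gamma$ in turn, choose a $\tau$-dense list $e_1,\dots,e_m\in\Gamma$ with $\sum_{j=0}^{m-1}|e_{j+1}-e_j|\le L$, where $L$ depends only on $\Gamma$. For an integer $q\ge2$ put
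\[
\Delta_j=G|e_{j+1}-e_j|+1/m,\qquad\ell_{j+1}=\exp(-4\Delta_j/c)\,\ell_j/q .
\]
Generation $0$ is the segment $z_0+[-\ell_0,\ell_0]e_0$. To form generation $j+1$, cut each segment of generation $j$ into $q$ equal pieces, and replace the piece centered at $z$ by $z+[-\ell_{j+1},\ell_{j+1}]e_{j+1}$. Let $\upsilon_q$ be the equal mixture of the uniform measures on the $q^m$ segments of generation $m$.

The descendants of a segment of generation $j$ lie within $2\ell_j/q$ of it. A segment of generation $1$ and its descendants lie within $2\ell_0/q$ of its center. Let $\omega$ be the supremum of $|\nabla g_\theta(z)-\nabla g_\theta(z')|$ over $\theta\in\Theta$ and $z,z'\in B$ with $|z-z'|\le2\ell_0/q$. We only use $q$ so large that all segments lie in $B$, $1/q\le\tau$, and $\omega\le\min(1/m,c/2,\tau)$.

Let $\theta\in H$. Consider a piece of a segment of generation $j$, centered at $z$, and put $a=|\nabla g_\theta(z)\cdot e_j|\ge c$. The image of the piece under $g_\theta$ contains the interval of radius $(a-\omega)\ell_j/q$ about $g_\theta(z)$. The image of its replacement lies in the concentric interval of radius $(a+\Delta_j)\ell_{j+1}$. Since
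\[
\frac{a+\Delta_j}{a-\omega}\le1+\frac{4\Delta_j}{c}\le\exp(4\Delta_j/c),
\]
the second image is contained in the first. As $g_\theta$ is strictly monotone along every segment, it follows by induction that the segments of generation $m$ have images with disjoint interiors. Hence the density of $\push\upsilon_q$ is at most
\begin{equation}\label{eq:A}
\frac{q^{-m}}{2c\ell_m}\le A:=\frac{\exp(4(GL+1)/c)}{2c\ell_0}.
\end{equation}
The same bound holds for $\push\upsilon$. The essential point is that $A$ depends on neither $\tau$ nor $q$.

Now let $\theta\in K$, and take a segment of generation $1$ with center $z$. Some $j\in\{1,\dots,m\}$ satisfies $|\nabla g_\theta(z)\cdot e_j|\le G\tau$. Then $|\nabla g_\theta\cdot e_j|\le2G\tau$ on its $q^{j-1}$ descendants in generation $j$. The $3\tau\ell_j$-neighborhood in $B$ of each of these has an image of length at most $10G\tau\ell_j$. These neighborhoods contain the $\tau\ell_m$-neighborhoods in $B$ of the descendants in generation $m$. We have $q^{j-1}\ell_j\le\ell_0/q$, so summing over the $q$ segments of generation $1$ gives
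\begin{equation}\label{eq:small}
\Leb\big(g_\theta(\{z\in B:\mathrm{dist}(z,\supp\,\upsilon_q)\le\tau\ell_m\})\big)\le10G\tau\ell_0 .
\end{equation}

\emph{Step 3: averaging.} We turn \eqref{eq:A} into closeness in norm by a uniform version of the Banach--Saks argument. Fix an integer $N\ge8A^2/\ep^2$, and only then set $\tau=\eta/(10G\ell_0N)$.

For $\theta\in H$, let $u_{\theta,q}$ be the density of $\push\upsilon_q-\push\upsilon$. It is supported in $[0,1]$, and $|u_{\theta,q}|\le A$. The measures $\upsilon$ and $\upsilon_q$ can be coupled at distance at most $3\ell_0/q$, so $|\int fu_{\theta,q}|\le3G\ell_0\,\mathrm{Lip}(f)/q$ for Lipschitz $f$. For fixed $q'$, the family $\{u_{\theta,q'}:\theta\in H\}$ is compact in $L^1$ by Lemma~\ref{lem:cont}(b), so it has arbitrarily fine finite nets of Lipschitz functions. Therefore
\[
\sup_{\theta\in H}\Big|\int u_{\theta,q'}\,u_{\theta,q}\Big|\to0\qquad(q\to\infty).
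\]
Choose $q_1<\dots<q_N$ so that all of these cross terms are at most $A^2/N$. Then for every $\theta\in H$,
\[
\Big\|\frac1N\sum_iu_{\theta,q_i}\Big\|_1^2\le\Big\|\frac1N\sum_iu_{\theta,q_i}\Big\|_2^2\le\frac{2A^2}{N}\le\frac{\ep^2}{4}.
\]
Let $\mu'$ be $\frac1N\sum_i\upsilon_{q_i}$ convolved with the uniform measure on a sufficiently small ball. The first half of \eqref{eq:blind} follows from Lemma~\ref{lem:cont}(b), and the second from \eqref{eq:small}.
\end{proof}

When $d\ge3$, the directions that meet a pattern form a union of great subspheres, which looks like a severe restriction. We remove it with the theorem of \citet{davies}: \emph{every planar set of finite Lebesgue measure is contained in a union of full lines that has the same measure.} The covering claim in the next proof is a finite form of the higher-dimensional version due to \citet{falconer}.

\begin{lemma}\label{lem:dir}
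Let $\lambda:\Sph\to[0,1]$ be continuous and even, and let $\ep>0$. There are patterns $\Gamma_1,\dots,\Gamma_m$ and $r\in(0,1]$ such that the following holds for every $v\in\Sph$. At least $(\lambda(v)-\ep)m$ of the patterns are met by all $v'\in\Sph$ with $|v'-v|<r$, and at least $(1-\lambda(v)-\ep)m$ are avoided by all such $v'$.
\end{lemma}
\begin{proof}
Fix a closed cube $Q\subset\R^{d-1}$. A \emph{$j$-box} is a set $\{u:w_i\cdot u\in I_i,\ i\le j\}$ with linearly independent $w_i$ and compact intervals $I_i$. A \emph{slab} is a $1$-box. We claim that for every $j$-box $A$ there are finite unions of slabs $W\supset A\cap Q$ with $\Leb((W\setminus A)\cap Q)$ arbitrarily small.

This is trivial for $j=1$. For $j\ge2$, let $\Pi u=(w_1\cdot u,w_2\cdot u)$, and let $A'$ be defined by the other $j-2$ constraints. By Davies' theorem, $I_1\times I_2$ is covered by lines lying in an open set $V$ whose area exceeds that of $I_1\times I_2$ arbitrarily little. Thicken each line to a closed strip whose intersection with the compact set $\Pi Q$ lies in $V$. Finitely many such strips $S_k$ cover $I_1\times I_2$. The sets $\Pi^{-1}(S_k)\cap A'$ are $(j-1)$-boxes that cover $A$. Their excess inside $Q$ lies in $\Pi^{-1}(V\setminus(I_1\times I_2))\cap Q$, which has arbitrarily small volume. The claim follows by induction. Covering by small cubes extends it to all compact $A\subset Q$.

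Identify $u$ with the line through $(1,u)\in\R^d$. The slab $\{a\le w\cdot u\le b\}$ consists of those $u$ for which $(1,u)$ meets the segment $\{(-s,w):a\le s\le b\}$, which we may rescale into the unit ball. Taking $Q$ large, for any closed symmetric $A\subset\Sph$ and any $\delta>0$ we obtain a pattern whose set $W\subset\Sph$ of meeting directions differs from $A$ by normalized measure at most $\delta$. The boundary of $W$ lies in finitely many great subspheres. So for small $r$, and for $v$ outside an exceptional set of measure $2\delta$, the $2r$-neighborhood of $v$ lies in $W$ if $v\in A$ and is disjoint from $W$ if $v\notin A$.

Apply this to $A_k=\{\lambda\ge k/k_0\}$ for $k=1,\dots,k_0$, obtaining patterns $\Gamma^k$ and a common $r$. Let $\mathcal N$ be a neighborhood of the identity in $SO(d)$ on which $\sup_v|\lambda(Rv)-\lambda(v)|\le1/k_0$. Choose $k$ uniformly, and independently choose $R$ from Haar measure conditioned on $\mathcal N$. For \emph{every} $v$, the point $Rv$ is exceptional with probability at most $2\delta/\mathrm{Haar}(\mathcal N)$, and $|\Prob(Rv\in A_k)-\lambda(v)|\le2/k_0$. Take $k_0$ large and then $\delta$ small. The random pattern $R^{-1}\Gamma^k$ then has both required properties with radius $2r$ and error $\ep/2$, with probabilities in place of proportions. Rounding $R$ to a finite $r$-net in operator norm preserves them with radius $r$. Finally, approximate the law of the rounded pattern by the uniform law on a list with repetitions.
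\end{proof}

\subsection{Revealing a Prescribed Fraction of the Error}
We can now stop a fraction $\lambda$ of the error from cancelling, where $\lambda$ depends on the location and on the direction of the gradient. Let $\phi$ be regular, and let $\lambda:O\times\Sph\to[0,1]$ be continuous and even in its second argument. With $Z=\phi(X)$, $R_\theta=g^*(X)-g_\theta(Z)$ and $\Lambda_\theta=\lambda(Z,n_\theta(Z))$, define
\begin{equation}\label{eq:target}
\cE^\lambda_\phi(\theta)=\E\big[\Lambda_\theta|R_\theta|\big]+\big\|\nu[(1-\Lambda_\theta)R_\theta;g_\theta(Z)]\big\| .
\end{equation}

\begin{proposition}\label{prop:switch}
For all $\ep,\delta>0$ there is a regular backbone $\phi'$ with $d_\infty(\phi,\phi')\le\delta$ and $\sup_\Theta|\cE_{\phi'}-\cE^\lambda_\phi|\le\ep$.
\end{proposition}
\begin{proof}
It suffices to obtain error $O(\ep)$, where all implied constants are absolute.

\emph{Step 1: localization.} Choose a compact $C\subset O$ with $\Prob(Z\notin C)\le\ep$. Dini's theorem, applied to $\E(1-|\nabla g_\theta(Z)|/s)_+$ as $s\downarrow0$, gives $c>0$ with $\Prob(|\nabla g_\theta(Z)|\le2c)\le\ep$ for all $\theta$. Apply Lemma~\ref{lem:dir} to a finite $\ep$-net of $\{\lambda(z,\cdot):z\in C\}$ in the supremum norm. After repeating patterns, we obtain common $m$ and $r$, and for each $z\in C$ patterns $\Gamma_1(z),\dots,\Gamma_m(z)$ that satisfy that lemma for $\lambda(z,\cdot)$ with error $2\ep$.

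Cover $C$ by finitely many open balls centered in $C$, with closures in $O$ and $\varrho$-diameters at most $\delta$. Take them so small that on each closed ball, and for every $\theta$:
\begin{itemize}
\item $g_\theta$ oscillates by at most $\ep$, and $\nabla g_\theta$ by at most $cr/4$;
\item if $|\nabla g_\theta|\ge c$ at the center, then $\lambda(z,n_\theta(z))$ oscillates by at most $\ep$.
\end{itemize}
Partition $\phi^{-1}(C)$, up to a null set, into finitely many sets $A_j$ of probability $p_j>0$. We require that $\phi(A_j)$ lie in one of the balls, called $B_j$ and centered at $z_j$, and that $|g^*-a_j|\le\ep$ on $A_j$ for a constant $a_j\in[0,1]$. Let $\mu_j$ be the law of $Z$ given $X\in A_j$.

Call $j$ \emph{good} for $\theta$ if $|\nabla g_\theta(z_j)|\ge c$. The other indices have total probability at most $\ep$. If $j$ is good, then $|n_\theta-n_\theta(z_j)|\le r/2$ on $\bar B_j$. Let $K_{ji}$ (respectively $H_{ji}$) be the set of $\theta$ for which $j$ is good and all unit vectors at distance less than $r$ from $n_\theta(z_j)$ meet (respectively avoid) $\Gamma_i(z_j)$. These sets are closed and satisfy the hypotheses of Lemma~\ref{lem:blind} on $B_j$.

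\emph{Step 2: construction.} Number the pairs $\alpha=(j,i)$ from $1$ to $N$. In this order, apply Lemma~\ref{lem:blind} to $\mu_j$, $\Gamma_i(z_j)$, $K_\alpha$ and $H_\alpha$, with parameters $\ep$ and $\eta_\alpha$, to obtain $\mu'_\alpha$. Here $\eta_\alpha$ is so small that every set of Lebesgue measure at most $\eta_\alpha$ has mass at most $\ep/N$ under all of the measures
\[
\push\mu_{j'}\quad\text{and}\quad\push\mu'_\beta\qquad(\theta\in\Theta,\ \text{all }j',\ \beta<\alpha).
\]
This is possible because their densities form a compact subset of $L^1$, by Lemma~\ref{lem:cont}(c).

Since $Z$ has a density, the law of $X$ on $A_j$ is nonatomic. We may therefore define $\phi'$ on $A_j$ to be a measurable map into $B_j$ with conditional law $\frac1m\sum_i\mu'_{ji}$. Elsewhere put $\phi'=\phi$. Then $\phi'$ is regular and $d_\infty(\phi,\phi')\le\delta$.

\emph{Step 3: the landscape.} Fix $\theta$ and put $s_j=a_j-g_\theta(z_j)$. On $A_j$, the residual under either backbone is within $2\ep$ of $s_j$. Hence
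\[
\cE_{\phi'}(\theta)=\Big\|\sum_{j,i}\frac{p_j}{m}\,s_j\,\push\mu'_{ji}\Big\|+O(\ep).
\]
Call $\alpha$ \emph{revealed} if $\theta\in K_\alpha$ and \emph{hidden} if $\theta\in H_\alpha$. No pair is both. For good $j$, the proportions of revealed and hidden pairs $(j,i)$ are therefore $\lambda_j+O(\ep)$ and $1-\lambda_j+O(\ep)$, where $\lambda_j=\lambda(z_j,n_\theta(z_j))$. At cost $O(\ep)$ we discard all other pairs, and replace $\mu'_{ji}$ by $\mu_j$ in the hidden ones.

For revealed $\alpha$, the set $S_\alpha=g_\theta(\supp\,\mu'_\alpha)$ has Lebesgue measure at most $\eta_\alpha$. Remove from $S_\alpha$ all $S_\beta$ with $\beta>\alpha$ revealed. The remaining sets are disjoint, and each carries all but $\ep$ of the corresponding $\push\mu'_\alpha$. Moreover, every $\push\mu_j$ gives mass at most $\ep$ to their union. Up to a total error $O(\ep)$, the revealed terms are thus singular with respect to each other and to the sum of the hidden terms. Their norms add, and
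\[
\cE_{\phi'}(\theta)=\sum_{j\text{ good}}p_j\lambda_j|s_j|+\Big\|\sum_{j\text{ good}}p_j(1-\lambda_j)s_j\,\push\mu_j\Big\|+O(\ep).
\]
On $A_j$ with $j$ good we have $\Lambda_\theta=\lambda_j+O(\ep)$ and $R_\theta=s_j+O(\ep)$, so this is $\cE_\phi^\lambda(\theta)+O(\ep)$.
\end{proof}

\section{Characterization of ECE Landscapes}
\subsection{Temperature Scaling and Linear Classifiers}
Call the heads \emph{separated} if, for almost every $z\in O$, the vectors $\nabla g_\theta(z)$, $\theta\in\Theta$, are nonzero and pairwise non-parallel. For such heads the direction of the gradient identifies the parameter, and we obtain our main result.

\begin{theorem}[Prescribed Landscapes]\label{thm:main}
Suppose the heads are separated and $\phi$ is regular. Let $F:\Theta\to\R$ be lower semicontinuous, with $F>\cE_\phi$ and $\sup_\Theta(F-\cM_\phi)<0$. Then for every $\ep>0$ there is a backbone $\phi'$ with $d_\infty(\phi,\phi')\le\ep$ such that
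\[
\ECE_\pi(g_\theta\circ\phi')=F(\theta)\qquad\text{for every }\theta\in\Theta.
\]
Conversely, for every $\kappa>0$, the landscape of every backbone sufficiently close to $\phi$ is lower semicontinuous and lies between $\cE_\phi-\kappa$ and $\cM_\phi+\kappa$.
\end{theorem}
\begin{proof}
The converse is Lemma~\ref{lem:cont}(a) together with \eqref{eq:robust}.

We first approximate continuous targets. Let $\psi$ be regular and let $f$ be continuous with $\cE_\psi<f<\cM_\psi$. Write $f=s\cM_\psi+(1-s)\cE_\psi$ with $s:\Theta\to(0,1)$ continuous. Given $\gamma>0$, choose a compact set $C$ of points at which the separation condition holds, with $\Prob(\psi(X)\notin C)\le\gamma$. The map $(z,\theta)\mapsto(z,\pm n_\theta(z))$ is a continuous injection of $C\times\Theta$ into $O\times(\Sph/\pm)$, and hence a homeomorphism onto a closed set. By Tietze's theorem there is an admissible $\lambda$ with $\lambda(z,n_\theta(z))=s(\theta)$ on $C\times\Theta$. Then \eqref{eq:target} gives $|\cE^\lambda_\psi-f|\le2\gamma$. By Proposition~\ref{prop:switch}, there are regular backbones arbitrarily close to $\psi$ whose landscapes are uniformly arbitrarily close to $f$.

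Now decrease $\ep$ so that $F\le\cM_\phi-\ep$. The lower semicontinuous function $F-\cE_\phi$ has a minimum $a>0$, and is the increasing limit of continuous functions $f_n\ge a$. The functions $F_n=\cE_\phi+f_n-2^{-n}a$ are continuous, converge to $F$, and satisfy $\cE_\phi<F_1<F_2<\dots<F$.

Starting from $\phi_0=\phi$, we choose regular $\phi_n$, within the tolerances of Lemma~\ref{lem:limit}, such that $|\cE_{\phi_n}-F_n|\le1/n$ and $\cE_{\phi_n}<F_{n+1}$. This is possible by the previous paragraphs, since at each stage $\cE_{\phi_{n-1}}<F_n<F\le\cM_{\phi_{n-1}}$. The limit $\phi'$ has $\cE_{\phi'}=\lim\cE_{\phi_n}=F$.
\end{proof}

\begin{corollary}[Temperature Scaling]\label{cor:temp}
Consider a model with $k\ge3$ classes whose logit vector has a density, and a compact interval of positive temperatures. Every $F$ as in Theorem~\ref{thm:main} is the top-class ECE, as a function of the temperature, of a model whose logits are uniformly within $\ep$ of the given ones and which ranks the classes in the same order.
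\end{corollary}
\begin{proof}
Let $O\subset\R^k$ consist of the vectors with distinct coordinates. It has full measure, and its components are the rankings. Let $g_T(z)=\max_i\mathrm{softmax}(z/T)_i$. If $j$ and $l$ are distinct non-maximal coordinates, then $\partial_jg_T$ and $\partial_lg_T$ are negative, and their ratio $\exp((z_j-z_l)/T)$ is injective in $T$. So the heads are separated.
\end{proof}

For $k=2$, the $\sigma$-algebra generated by the confidence does not depend on $T$, so the landscape is always continuous. Three classes are therefore necessary.

\begin{corollary}[Logistic Regression]
Let $\Theta\subset\R^d\setminus\{0\}$ be a compact set of pairwise non-parallel vectors, such as $\{1\}\times[-1,1]^{d-1}$. For every lower semicontinuous $F>0$ on $\Theta$ with $\sup F<1/2$, there is a data distribution with inputs in the unit ball under which $z\mapsto\rho(\theta\cdot z)$ has ECE exactly $F(\theta)$ for every $\theta\in\Theta$.
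\end{corollary}
\begin{proof}
Let $Z$ be uniform on a small ball about $0$, let $Y$ be an independent fair bit, and take $X=(Z,Y)$ and $\phi(X)=Z$. Then $\cM_\phi=1/2$, and $\cE_\phi=\E|1/2-\rho(\theta\cdot Z)|<\min F$ if the ball is small enough.
\end{proof}

\begin{remark}
The usual diagnostics cannot detect these landscapes. Fix a number of bins and a Gaussian noise level, and let $\ep\to0$ in Corollary~\ref{cor:temp}. The population binned ECE converges to that of the original model uniformly in $T$, because Lemma~\ref{lem:cont}(c) bounds the mass near the bin edges uniformly. So does LS-ECE, by \eqref{eq:ls} below. The true ECE remains equal to $F$ throughout.
\end{remark}

\subsection{General Networks}\label{sec:nets}
In a network with many weights, the gradient at a single input does not identify the parameter. We can nevertheless prescribe where the landscape is discontinuous.

Write $\theta\sim\theta'$ if $\nabla g_\theta$ and $\nabla g_{\theta'}$ are linearly dependent throughout $O$. Since gradients are nonzero almost everywhere, this is a closed equivalence relation. It accounts for symmetries such as permuting neurons. We write $[\theta]$ for the class of $\theta$, and call a union of classes \emph{saturated}. We assume that
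\begin{equation}\label{eq:gen}
\theta\not\sim\theta'\ \Longrightarrow\ \nabla g_\theta\text{ and }\nabla g_{\theta'}\text{ are linearly independent almost everywhere.}
\end{equation}
This holds for separated heads, and for all real-analytic heads on a connected domain.

\begin{theorem}[Prescribed Discontinuities]\label{thm:disc}
Assume \eqref{eq:gen}, and let $\phi$ be regular with $\cE_\phi<\cM_\phi$. Let $D\subset\Theta$ be a countable union of closed, nowhere dense, saturated sets. For every $\ep>0$ there is a backbone $\phi'$ with $d_\infty(\phi,\phi')\le\ep$ such that the set of discontinuities of $\cE_{\phi'}$ is exactly $D$.
\end{theorem}

The discontinuities of a bounded lower semicontinuous function always form a meager $F_\sigma$ set. So when the classes are single points, the possible discontinuity sets are exactly the meager $F_\sigma$ sets.

\begin{proof}
Write $D=\bigcup_{k\ge1}C_k$, and consider one nonempty $C=C_k$. Choose $c_j\in C$ so that each point of a countable dense subset of $C$ occurs infinitely often. Successively choose $\theta_j\notin C$ within $1/j$ of $c_j$ and outside the earlier classes. This is possible because $C$ is nowhere dense and those classes are closed and disjoint from $C$. Since $\sim$ is closed and $C$ is saturated, the classes $[\theta_j]$ accumulate only in $C$ as $j\to\infty$. Hence they have pairwise disjoint open neighborhoods $V_j$, disjoint from $C$, which also accumulate only in $C$. Do this for every $k$, and list all the resulting triples as $(k_n,\theta_n,V_n)$, $n\ge1$.

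Let $4\kappa=\min\{\ep,\min(\cM_\phi-\cE_\phi)\}$, $w_k=2^{-k-1}\kappa$ and $\ep_n=2^{-n-2}\kappa w_{k_n}$. Put $\phi_0=\phi$. Given a regular $\phi_{n-1}$, consider
\[
\lambda(z,v)=w_{k_n}\big(1-|v\wedge\nabla g_{\theta_n}(z)|/s\big)_+ .
\]
Then $\Lambda_{\theta_n}=w_{k_n}$ almost surely. By \eqref{eq:gen} and Dini's theorem, $\E\Lambda_\theta\to0$ uniformly on $\Theta\setminus V_n$ as $s\downarrow0$. The triangle inequality in \eqref{eq:target} gives $0\le\cE^\lambda_{\phi_{n-1}}-\cE_{\phi_{n-1}}\le2\E\Lambda_\theta$. Thus Proposition~\ref{prop:switch} provides a regular $\phi_n$, within the tolerances of Lemma~\ref{lem:limit} for error $\kappa$, such that $\Delta_n=\cE_{\phi_n}-\cE_{\phi_{n-1}}$ satisfies
\[
-\ep_n\le\Delta_n\le2w_{k_n}+\ep_n,\qquad\Delta_n\le\ep_n\text{ off }V_n,\qquad\Delta_n(\theta_n)\ge w_{k_n}(\cM_{\phi_{n-1}}-\cE_{\phi_{n-1}})(\theta_n)-\ep_n .
\]
The function $b_n=(\Delta_n-\ep_n)_+$ is continuous, vanishes off $V_n$, is at most $2w_{k_n}$, and is within $\ep_n$ of $\Delta_n$. The neighborhoods belonging to one $k$ are disjoint, so at every stage $\cE_{\phi_n}\le\cE_\phi+\sum_k2w_k+\sum_i\ep_i\le\cE_\phi+2\kappa$. As $\cM_{\phi_n}\ge\cM_\phi-\kappa$, the gap $\cM_{\phi_n}-\cE_{\phi_n}$ is always at least $\kappa$. Therefore $b_n(\theta_n)\ge\kappa w_{k_n}/2$.

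By Lemma~\ref{lem:limit}, the limit $\phi'$ has
\[
\cE_{\phi'}=\cE_\phi+\sum_n(\Delta_n-b_n)+\sum_kf_k,\qquad f_k=\sum_{n:\,k_n=k}b_n,
\]
where the first two series converge uniformly. Each $f_k$ is lower semicontinuous, is continuous off $C_k$, and vanishes on $C_k$. At every point of $C_k$ its upper limit is at least $\kappa w_k/2$. So $\cE_{\phi'}$ is continuous off $D$. At a point of $C_k$, the function $\cE_{\phi'}-f_k$ is lower semicontinuous and cannot cancel the upward jump of $f_k$, so $\cE_{\phi'}$ is discontinuous there.
\end{proof}

\begin{corollary}[Almost Everywhere Discontinuity]
Let $h_\theta(z)$ be real-analytic on $\R^p\times\R^d$, as it is for a $\tanh$, softplus or GELU network. Let $\Theta\subset\R^p$ be a closed ball on which no $h_\theta$ is constant and which is not a single class for $g_\theta=\rho\circ h_\theta$. Let $(Z,Y)$ be data such that $Z$ has a density and $Y$ is not almost surely a function of $Z$. Then one can move every input by at most $\ep$ so that $\theta\mapsto\ECE(g_\theta)$ is discontinuous at Lebesgue almost every $\theta\in\Theta$.
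\end{corollary}
\begin{proof}
Take $X=(Z,Y)$ and $\phi(X)=Z$. With positive probability, $Y-g_\theta(Z)$ takes both signs conditionally on $Z$, so $\cE_\phi<\cM_\phi$. Each class lies in the zero set of a nonzero analytic function of the weights, namely a $2\times2$ minor of two gradients at a suitable input. So each class is null.

Let $(\theta_j)$ be dense in $\Theta$. Given $k$, choose open $U_j\supset[\theta_j]$ of measure at most $2^{-j}/k$. Removing the closed set of points equivalent to a point of $\Theta\setminus U_j$, we may assume that $U_j$ is saturated. Then $C_k=\Theta\setminus\bigcup_jU_j$ is closed, nowhere dense and saturated, and its complement has measure at most $1/k$. Apply Theorem~\ref{thm:disc} to $\bigcup_kC_k$.
\end{proof}

\subsection{Stability of Locally Editable Models}\label{sec:stable}
Theorem~\ref{thm:main} concerns families in which each parameter affects almost every input. If a change of weights can instead be applied to one region of the input space at a time, the landscape cannot be arbitrary.

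Let $h_\theta(x)=h(x)+\langle\theta,\Psi(x)\rangle$, with $h$ and $\Psi:\Omega\to\R^p$ measurable, and write $\cE(\theta)=\ECE_\pi(\rho\circ h_\theta)$. Let $\zeta$ be a standard Gaussian vector in $\R^p$; other means and noise levels can be absorbed into $h$ and $\Psi$.

\begin{proposition}
Let $A_1,\dots,A_m$ be disjoint sets with probabilities $p_i$, and let $p_0=1-\sum_{i\ge1}p_i$. Suppose $v,v_1,\dots,v_m\in\R^p$ are such that $\langle v_i,\Psi\rangle$ equals $\langle v,\Psi\rangle$ on $A_i$ and vanishes on every other $A_j$. Then, for any labels,
\[
\E|\cE(\zeta+v)-\cE(\zeta)|\le2p_0+2\Big(\sum_{i\ge1}p_i^2\Big)^{1/2}+\sqrt2\Big(\sum_i|v_i|^2\Big)^{1/4}.
\]
\end{proposition}
\begin{proof}
Let $\tilde\cE$ be the norm of the residual measure restricted to $X\in\bigcup_iA_i$, so that $|\tilde\cE-\cE|\le p_0$. Let $\kappa^2=\sum_i|v_i|^2$, let the $s_i$ be independent $\mathcal N(0,t^2)$ variables, and put $\zeta'=\zeta+\sum_is_iv_i$. A shift by $a$ changes the standard Gaussian mean of a $[0,1]$-valued function by at most $|a|/2$. So replacing $\zeta$ by $\zeta'$ changes $\E|\tilde\cE(\zeta+v)-\tilde\cE(\zeta)|$ by at most $t\kappa/2$.

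Given $\zeta$, write $f(s)=\tilde\cE(\zeta')$. Then $\tilde\cE(\zeta'+v)=f(s+\mathbf 1)$, and changing $s_i$ changes $f$ by at most $2p_i$. By the Efron--Stein inequality, $f(s)$ and $f(s+\mathbf 1)$ have variance at most $\sum_ip_i^2$. Shifting one coordinate at a time shows that their means differ by at most $\sum_ip_i/t\le1/t$. Optimizing $t\kappa/2+1/t$ over $t$ gives the result.
\end{proof}

For example, in a mixture of $m$ equally loaded linear experts with fixed routing, the bound is $2/\sqrt m+\sqrt{2|v|}$, with no assumption on the data within each expert's region.

\section{Selecting a Model by Its ECE}\label{sec:select}
We now turn to the statistical cost of discontinuity. A lower semicontinuous landscape attains its minimum, but the minimum may be an isolated dip whose exact location no finite sample reveals. The following proof uses a random singular measure of the kind studied by \citet{dubins}.

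\begin{theorem}\label{thm:select}
Let $\hat T_n\in[1,2]$, $n\ge1$, be any measurable, possibly randomized, rules for choosing a temperature from $n$ independent labeled logit vectors in $\R^3$. There is a distribution with bounded logits for which some $T_0\in[1,2]$ has top-class ECE zero, while $\hat T_n$ has top-class ECE at least $1/3$ almost surely, for every $n$.
\end{theorem}
\begin{proof}
We choose the distribution at random. Let $T_0$ be uniform on $[1,2]$. Independently, build a measure $\mu$ on $[0,1]$ by dividing the mass of each dyadic interval between its halves in the ratio $1:2$ or $2:1$, according to independent fair coins. Then $\mu$ is nonatomic. It is singular, because $\mu$-typical points choose the heavier half with frequency $2/3$ and Lebesgue-typical points with frequency $1/2$.

Let $o_0(t)=2e^{-t}$ and $o_1(t)=e^{-t}+e^{-2t}$. To draw an example, sample $V\sim\mu$ by descending the dyadic tree with auxiliary randomness. Put $u=1+V/2$, and let $y=1$ with probability $1/(1+u)$ and $y=0$ otherwise. With $s=T_0\,o_y^{-1}(u)$, output the logits $(0,-s,-2s)$ and label $1$ if $y=1$, and the logits $(0,-s,-s)$ and label $2$ if $y=0$. Thus $y$ indicates a correct prediction. The confidence at $T_0$ is $1/(1+u)$, so $T_0$ is calibrated.

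At temperature $T$, with $\kappa=T_0/T\in[1/2,2]$, the confidence is $\Phi_y(V)=1/(1+a^\kappa+b^\kappa)$. Here $a,b\in(0,1)$ and $a+b=u$, with $a=b$ exactly when $y=0$. Each $\Phi_y$ is a diffeomorphism onto its image. Its values lie in $[1/3,2/3]$, because $1/2\le a^2+b^2\le a^\kappa+b^\kappa\le2$. If $T\ne T_0$, strict convexity or concavity of $x^\kappa$ gives $\Phi_0(v)\ne\Phi_1(v)$ for all $v\in[0,1]$. If $\Phi_{0*}\mu$ and $\Phi_{1*}\mu$ are mutually singular, then the confidence determines $y$, and the ECE is $\E|y-\Phi_y(V)|\ge1/3$. We show that this holds almost surely at $T=\hat T_n$.

First, $\hat T_n\neq T_0$ almost surely. Indeed, $V_1,\dots,V_n$ eventually lie in distinct dyadic intervals, and after averaging over the coins they are independent and uniform within those intervals. So they have a joint density. For each value of the labels, $(T_0,s_1,\dots,s_n)$ then has a density, and the graph of a measurable rule is a null set.

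Second, fix distinct dyadic intervals $I,J$ of the same length. Condition on everything except the coins of $J$ and its subintervals. This determines whether $J$ contains a sample point. If it does not, it also determines $\hat T_n$ and a Lebesgue null set $N$ carrying $\mu|_I$. The conditional mean of $\mu|_J$ is a multiple of Lebesgue measure, so $\mu|_J$ almost surely vanishes on the null set $\Phi_1^{-1}(\Phi_0(N))$. Hence $\Phi_{0*}(\mu|_I)\perp\Phi_{1*}(\mu|_J)$.

For all large $\ell$, the same conclusion holds when $I=J$ has length $2^{-\ell}$, because $\Phi_0(I)$ and $\Phi_1(I)$ are then disjoint. The intervals of that length which contain a sample point have total mass at most $n(2/3)^\ell$. Letting $\ell\to\infty$ gives $\Phi_{0*}\mu\perp\Phi_{1*}\mu$. By Fubini's theorem, almost every $(T_0,\mu)$ has the stated property for all $n$ at once.
\end{proof}

If the selected predictor may be logit-smoothed, we can compete with the best unsmoothed one on every such distribution.

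\begin{proposition}\label{prop:smooth}
Let $|h_\theta|\le R$ and $|h_\theta-h_{\theta'}|\le L\|\theta-\theta'\|_\infty$ for $\theta,\theta'\in[0,1]^p$. Let $\xi$ be uniform on $[-\sigma,\sigma]$, with $\sigma=n^{-1/3}$. There is a rule $\hat\theta$ based on $n\ge2$ samples such that, for every $\pi$,
\[
\E\,\SECE_{\pi,\xi}(h_{\hat\theta})\le\inf_\theta\ECE_\pi(\rho\circ h_\theta)+O_{R,L}\big(n^{-1/3}+\sqrt{p\log n/n}\big).
\]
\end{proposition}
\begin{proof}
With $p_\xi$ the density of $\xi$,
\begin{equation}\label{eq:ls}
\SECE_{\pi,\xi}(h_\theta)=\|f_\theta\|_1,\qquad f_\theta(u)=\E\big[(Y-\rho(u))\,p_\xi(u-h_\theta(X))\big].
\end{equation}
This quantity is $(L/\sigma)$-Lipschitz in $\theta$. It is at most $\ECE_\pi(\rho\circ h_\theta)+\sigma/4$, because replacing $\rho(u)$ by $\rho(h_\theta(X))$ costs at most $\sigma/4$ and convolution is a contraction. Let $\hat f_\theta$ be the empirical version of $f_\theta$. Cauchy--Schwarz gives $\E\|\hat f_\theta-f_\theta\|_1\le\sqrt{(R+\sigma)/(n\sigma)}$, and changing one sample changes this norm by at most $2/n$. Let $\hat\theta$ minimize $\|\hat f_\theta\|_1$ over the grid of mesh $1/n$. McDiarmid's inequality and a union bound over its $(n+1)^p$ points complete the proof.
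\end{proof}

\section{Conclusion}
For temperature scaling and linear classifiers, lower semicontinuity is the only regularity that ECE has in general. For analytic networks its discontinuities can fill almost all of weight space. Discontinuity also prevents consistent model selection, and logit smoothing restores it. Theorem~\ref{thm:main} does not cover the full weight space of an overparameterized network, where we have prescribed the discontinuities but not the values. Describing those landscapes, and deciding whether the stability of Section~\ref{sec:stable} extends to wide dense networks, remain open.

\end{document}
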